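# Nearly Parametric Density Estimation Using Bernstein Type Polynomials: A Necessary and Sufficient Condition and the Exact Constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maximum likelihood in the mixture of the distributions beta$(i+1,m-i+1)$, $i=0,\ldots,m$, was proposed by Guan as a density estimate with the nearly parametric mean integrated squared error $\mathcal O(\log n/n)$. The densities for which this holds are determined, with no prior assumption on the density. Some choice of the degree $m$ gives this rate if and only if the density is analytic on $[0,1]$ and positive on $(0,1)$. The best constant in the rate is found for every such density, and it is attained by an explicit penalized likelihood choice of $m$. The resulting estimate is locally asymptotically minimax, with the exact constant, without knowledge of the domain of analyticity or of the zeros at the end points. For suitable degrees of order $\log n$, the estimated distribution function has a smaller weighted quadratic risk than the empirical distribution.

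**Keywords:** Analytic density; Bernstein polynomials; Beta mixture; Efficiency; Maximum likelihood; Model selection.

*AMS 2000 subject classifications.* Primary 62G07, 62G20; secondary 41A10.

## 1 Introduction

Let $x_1,\ldots,x_n$ be a random sample from an unknown density $f$ on $[0,1]$ with cumulative distribution function (cdf) $F$. A correct regular parametric model gives a mean integrated squared error, $\mathrm{MISE}(\hat f)=E\int_0^1(\hat f-f)^2$, of order $1/n$. Nonparametric methods usually lose a power of $n$.

Guan (2016) proposed to close this gap by maximizing the likelihood over the Bernstein type polynomials of degree $m$ with nonnegative coefficients. Starting from an approximation theorem of Lorentz (1963), he stated the rate $\mathcal O(\log n/n)$ under a condition on the number of fitted coefficients that differ from those of a good approximant. That condition concerns the estimate, so it does not identify the densities which enjoy the rate. He also asked for a penalty that selects $m$ and for the properties of plug-in estimates, and he observed in simulations that the fitted cdf improves on the empirical distribution $\hat F_E$. Wang and Guan (2019) extended the method to several variables.

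Other studies of this model give upper bounds. Ghosal (2001) obtained a nearly parametric rate when $f$ is itself a Bernstein density, and rates slower than the minimax rate for twice differentiable $f$; see also Kruijer and van der Vaart (2008). Rousseau (2010) showed by moment matching that a beta mixture with concentration $m$ needs only about $\sqrt m$ components, up to logarithms. For Gaussian and Poisson mixtures, Zhang and Volgushev (2026) proved that maximum likelihood has the parametric rate when the mixing distribution has finitely many atoms.

The rate $\log n/n$ is classical for analytic densities. Exact constants on the line, attained by linear estimates, are due to Ibragimov and Khas'minskii (1982) and Golubev and Levit (1996). The latter also obtained the second-order gain for the cdf. Ibragimov (2001) and Artiles and Levit (2003) considered analytic functions on an interval.

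In approximation theory, Nacu and Peres (2005) related analyticity to exponentially fast approximation by nested Bernstein polynomials. Holtz, Nazarov and Peres (2011) showed that the converse stated by Lorentz (1963) is false. Asking for all functions at which a given method attains a given rate is the maxiset approach of Kerkyacharian and Picard (2002).

In this paper we show that, for every density $f$, the best value of $\limsup_n n\,\mathrm{MISE}/\log n$ available to Guan's estimate is
$$\gamma(f)=\frac{1}{2\tau(f)}\int_0^1\frac{f(t)\,dt}{\pi\sqrt{t(1-t)}}\tag{1.1}$$
if $f$ is analytic on $[0,1]$ and positive on $(0,1)$, and is $\gamma(f)=\infty$ otherwise. Here $\tau(f)\in(0,\infty]$ is the supremum of those $\tau$ for which $f$ extends analytically to the ellipse
$$E_\tau=\{z\in\mathbb C:|z|+|1-z|<\cosh\tau\}.$$
Densities that agree almost everywhere are identified.

The theory of linear estimates does not give this result, because the positivity constraints cannot be ignored. The necessity of the condition also requires a lower bound on the error that holds for all degrees at once and for a completely arbitrary $f$.

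Section 2 describes the model and its effective dimension. Section 3 gives the rule for choosing the degree. The main theorems are stated in Section 4 and illustrated in Section 5. All proofs are in the Appendix.

## 2 Methodology

### 2.1 Bernstein Polynomial Model

Let $b_{mi}(t)=\binom mi t^i(1-t)^{m-i}$ and $\beta_{mi}=(m+1)b_{mi}$. Let $\mathcal P_k$ be the polynomials of degree at most $k$. For $u=\sum_{i=0}^m c_ib_{mi}$ we call the $c_i$ the coefficients of degree $m$, and we put $|u|_m=\max_i|c_i|$, so that $\|u\|_\infty\le|u|_m$.

Let $\mathscr C_m$ be the cone on which all $c_i\ge0$, and let $\mathscr D_m$ be the set of densities in $\mathscr C_m$. Then $|g|_m\le m+1$ on $\mathscr D_m$. Also $\mathscr C_m\mathscr C_l\subset\mathscr C_{m+l}$, and in particular the models are nested (Guan, 2016, Theorem 2.1).

Let $\phi_0,\phi_1,\ldots$ be the orthonormal Legendre polynomials on $[0,1]$, which satisfy $|\phi_k|\le\sqrt{2k+1}$. Let $S_k$ be the orthogonal projection of $L_2[0,1]$ onto $\mathcal P_k$. The integral $\phi_k^*(i)=\int\phi_k\beta_{mi}$ is a polynomial of degree $k$ in $i$. Derriennic (1981) proved that, for $k\le m$,
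$$\sum_{i=0}^m\phi_k^*(i)\,b_{mi}=\lambda_{mk}\phi_k,\qquad \lambda_{mk}=\frac{m!\,(m+1)!}{(m-k)!\,(m+k+1)!}.\tag{2.1}$$
Multiplying by $\phi_j$ and integrating shows that the vectors $\phi_k^*$ are orthogonal with mean squares $\lambda_{mk}$. Hence
$$\frac1{m+1}\sum_{i=0}^m c_i^2=\sum_{k=0}^m\lambda_{mk}^{-1}\Big(\int u\phi_k\Big)^2.$$
With $\mu_{mk}=-\log\lambda_{mk}$, it follows that for $u\in\mathcal P_m$ and $q\in\mathcal P_k$,
$$\|u-S_ku\|_2\le e^{-\mu_{mk}/2}|u|_m,\qquad |q|_m\le\sqrt{m+1}\,e^{\mu_{mk}/2}\|q\|_2.\tag{2.2}$$

Since $\mu_{mk}=2\sum_{j=1}^k\operatorname{artanh}\{j/(m+1)\}$, the ratio
$$\frac{(m+1)\mu_{mk}}{k(k+1)}\tag{2.3}$$
is nondecreasing in $k$. It is at least 1, is at most 2 for $k\le m/2$, and tends to 1 as $k/m\to0$.

**Definition.** The *effective dimension* of $\mathscr D_m$ at sample size $n$ is
$$K_n(m)=\max\{k\le m:\lambda_{mk}\ge1/n\}.$$

By (2.2), the model can absorb perturbations of size $n^{-1/2}$ in the Legendre coefficients somewhat below $K_n(m)$, but not in those somewhat above it. From (2.3), $K_n(m)\le\sqrt{(m+1)\log n}$. From $\lambda_{m-1,k-1}\ge\lambda_{mk}$, we get $K_n(m)\le K_n(m-1)+1$.

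### 2.2 The Bernstein Likelihood

Let $\hat f_m$ be any measurable maximizer of $\sum_j\log g(x_j)$ over $g\in\mathscr D_m$, and let $\ell(m)$ be the maximum. Write $P_n$ and $P$ for the empirical and true distributions. When $g=\hat f_m$, write $G$ for both its cdf and its distribution.

The estimate also maximizes $\sum_j\log g(x_j)-n\int g$ over $\mathscr C_m$. The usual gradient condition (Lindsay, 1983) is therefore $P_n(u/g)\le\int u$ for all $u\in\mathscr C_m$. It has two consequences that we use repeatedly. First,
$$P_n(1/g)\le1.\tag{2.4}$$
Second, if $g+u+v$ and $g+u-v$ both belong to $\mathscr C_m$, then
$$|(P_n-G)(v/g)|\le|(P_n-G)(u/g)|.\tag{2.5}$$

## 3 Model Selection

### 3.1 Selecting the Model Degree

Put $\bar m=\lfloor\log^4n\rfloor$. We select
$$\hat m=\mathop{\arg\max}_{0\le m\le\bar m}\Big\{\ell(m)-\tfrac12K_n(m)-K_n(m)^{3/4}\Big\},\tag{3.1}$$
taking the smallest maximizer in case of ties.

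The term $K_n(m)/2$ is the gain in log-likelihood that comes from fitting noise; see Theorem 4.3(i). It plays the part of the minimal penalty of Birgé and Massart (2007). The last term dominates the fluctuations of that gain, but it is small enough to leave the bias negligible.

### 3.2 An Upper Bound for the Degree

Degrees above $\bar m$ never give the nearly parametric rate.

**Theorem 3.1.** *For every density $f$, with probability tending to one,*
$$\inf_{m>\bar m}n\|\hat f_m-f\|_2^2\ge\tfrac12(\log n)^{9/8}.$$

## 4 Asymptotic Results

**Theorem 4.1.** *Let $f$ be any density on $[0,1]$, and let $\gamma(f)\in[0,\infty]$ be as in (1.1).*

*(i) For every $B<\gamma(f)$,*
$$\liminf_{n\to\infty}\Pr\big\{n\|\hat f_m-f\|_2^2\le B\log n\ \text{ for some }m\ge0\big\}=0.$$

*(ii) The rule (3.1) satisfies*
$$\limsup_{n\to\infty}\frac n{\log n}\mathrm{MISE}(\hat f_{\hat m})=\gamma(f).$$

*(iii) If $f\in\mathscr D_m$ for some $m$, then $\mathrm{MISE}(\hat f_{\hat m})=\mathcal O(1/n)$.*

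**Remark 1.** Part (i) covers every choice of degree, even one that uses both the data and the true density. Thus the rate $\mathcal O(\log n/n)$ is attainable, in mean or in probability, if and only if $f$ is analytic on $[0,1]$ and positive on $(0,1)$.

**Remark 2.** Remark 2 of Guan (2016) obtains this rate from degrees of order $n^{1/2k}$. For fixed $k$, Theorem 3.1 shows that such degrees do not give it for any density. The rate is correct for analytic densities, but with much smaller degrees.

We next compare $\hat f_{\hat m}$ with arbitrary estimates. Put
$$A(f)=\int_0^1\frac{f(t)\,dt}{\pi\sqrt{t(1-t)}}.$$
Fix $\tau\in(0,\infty)$, $R>1$ and integers $a_0,a_1\ge0$. Let $w(t)=t^{a_0}(1-t)^{a_1}$. Let $\mathscr A$ be the class of densities $f=wh$ such that $h$ is analytic with $|h|\le R$ in $E_\tau$, and $h\ge1/R$ on $[0,1]$. A density with $\gamma(f)<\infty$ belongs to such a class for every $\tau<\tau(f)$.

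**Theorem 4.2.** *(i) For every class $\mathscr A$,*
$$\limsup_{n\to\infty}\ \sup_{f\in\mathscr A}\Big\{\frac n{\log n}\mathrm{MISE}(\hat f_{\hat m})-\frac{A(f)}{2\tau}\Big\}\le0.$$

*(ii) Let $f=wh\in\mathscr A$ with $\sup_{E_\tau}|h|<R$ and $\min_{[0,1]}h>1/R$. For every $\delta>0$,*
$$\liminf_{n\to\infty}\ \inf_{\tilde f}\ \sup_{g\in\mathscr A,\ \|g-f\|_\infty\le\delta}\ \frac n{\log n}E_g\|\tilde f-g\|_2^2\ge\frac{A(f)}{2\tau},$$
*where the infimum is over all estimates.*

**Remark 3.** Since $|A(g)-A(f)|\le\delta$, the two bounds match as $\delta\to0$. So $\hat f_{\hat m}$ is locally asymptotically minimax, although it uses none of $\tau,R,a_0,a_1$.

Call a nonrandom sequence of degrees $m=m_n$ *admissible* if $m=\mathcal O(\log n)$ and $K_n(m)\ge(1+\epsilon)\log n/(2\tau)$ for some $\epsilon>0$.

**Theorem 4.3.** *Let $f\in\mathscr A$, let $m$ be admissible, and put $K=K_n(m)$.*

*(i) $\mathrm{MISE}(\hat f_m)\sim A(f)K/n$, and $2\{\ell(m)-\sum_j\log f(x_j)\}=K+\mathcal O_P(\sqrt K)$.*

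*(ii) For $0<t<1$,*
$$\sqrt{n/K}\,\{\hat f_m(t)-f(t)\}\to N\Big(0,\frac{f(t)}{\pi\sqrt{t(1-t)}}\Big)\quad\text{in distribution}.$$

*(iii) For every $\psi$ of bounded variation, $\int\psi\hat f_m=P_n\psi+o_P(n^{-1/2})$.*

*(iv) Let $\hat F_B$ be the cdf of $\hat f_m$, and put $\mathcal R(\tilde F)=E\int_0^1(\tilde F-F)^2\{t(1-t)\}^{-1}dt$. Then*
$$\mathcal R(\hat F_E)-\mathcal R(\hat F_B)\sim\frac{A(f)}{nK}.$$

**Remark 4.** By (iii), the plug-in estimates of the mean and of $F(t)$ are efficient, and the usual confidence intervals may be centered at them. Part (iv) confirms the improvement on $\hat F_E$ that Guan observed. The relative gain has order $1/\log n$.

**Remark 5.** Stirling's formula gives $\mu_{mk}=mH(k/m)+\mathcal O(\log m)$, where $H(u)=(1+u)\log(1+u)+(1-u)\log(1-u)$. The threshold for admissible degrees is therefore
$$m\sim\frac{\log n}{2\tau u}.$$
Here $u=1$ if $\tau\ge\log2$, and otherwise $u\in(0,1)$ solves $H(u)=2\tau u$. Thus for $\tau<\log2$ the degree must exceed the effective dimension by the factor $1/u$. The extra parameters cost nothing in the constant.

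## 5 Examples

### 5.1 The Distributions in Guan's Simulation

Theorem 4.1 classifies the eight distributions in Section 5 of Guan (2016), after rescaling to $[0,1]$.

| Distribution | Property | Conclusion |
|---|---|---|
| Uniform, beta(5,7) | Bernstein density | MISE is $\mathcal O(1/n)$ |
| Truncated gamma(2,2), normal and normal mixture | Entire, positive on $(0,1)$ | MISE is $o(\log n/n)$ |
| Beta(2.5,10), nearly normal, nearly normal mixture | Not analytic on $[0,1]$ | No choice of degree gives $\mathcal O(\log n/n)$ |

### 5.2 A Pole and an Interior Zero

For $f(t)=1/\{(1+t)\log2\}$ we have $\cosh\tau(f)=3$ and $A(f)=1/(\sqrt2\log2)$, so $\gamma(f)\approx0.289$.

For $f(t)=12(t-\frac12)^2$ we have $\gamma(f)=\infty$, although $f$ is a polynomial.

## 6 Concluding Remarks

The nearly parametric rate of maximum Bernstein likelihood holds exactly for analytic densities without interior zeros. On that set, one penalized estimate attains the minimax constant.

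The results are asymptotic and concern a fixed interval. We do not claim that (3.1) is rate optimal for densities of finite smoothness, which need degrees larger than $\bar m$. Supports that grow with $n$ and several variables are not treated here.

## Appendix: Proofs

### A.1 Preliminaries

The letters $c,C$ denote positive constants, and $\mathcal L$ denotes a fixed power of $\log n$. All three may change from line to line. Inequalities are asserted for large $n$. We put
$$r=\lceil\log^{1/4}n\rceil,$$
so that $\mathcal Le^{-cr}\to0$. Four standard facts are used.

**(F1)** (Bernstein, Markov; see DeVore and Lorentz, 1993.) If $h$ is analytic and bounded by $R$ in $E_\tau$, then $\|h-S_kh\|_2\le C(\tau,R)e^{-\tau k}$. For $f\in L_2$,
$$\limsup_k\|f-S_kf\|_2^{1/k}=e^{-\tau(f)},$$
where $\tau(f)=0$ if $f$ is not analytic on $[0,1]$. For $q\in\mathcal P_k$,
$$\|q\|_\infty\le(k+1)\|q\|_2,\qquad\|q'\|_\infty\le2k^2\|q\|_\infty,\qquad\sup_{E_\tau}|q|\le e^{\tau k}\|q\|_\infty.$$

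**(F2)** (Rakhmanov's theorem; see Máté, Nevai and Totik, 1985, and Nevai, 1979.) Let $\nu$ be a finite measure on $[0,1]$ with almost everywhere positive density and orthonormal polynomials $p_j$. Then $p_j^2\,d\nu$ converges weakly to $dt/\{\pi\sqrt{t(1-t)}\}$.

**(F3)** Let $v$ be a ratio of two members of $\mathcal P_N$, bounded on an interval $I$. It has at most $2N+1$ monotone pieces there, so integration by parts gives
$$|(P_n-G)(v1_I)|\le C(N+1)\sup_I|v|\,\sup_I|\hat F_E-G|.$$
The same holds with $P$ and $F$ in place of $G$. We use only nonrandom intervals, whose end points are almost surely not observations.

**(F4)** Let $v_1,\ldots,v_N$ be nonrandom functions. Suppose that $N\le n^{1/10}$, $\|v_j\|_\infty\le n^{1/10}$, and $P(\sum z_jv_j)^2\le\sigma^2\sum z_j^2$ for all $z$. Put $T=[n\sum_j\{(P_n-P)v_j\}^2]^{1/2}$. Then
$$\Pr\{|T-(ET^2)^{1/2}|>x\}\le Ce^{-cx},$$
with constants depending only on $\sigma$. This is Talagrand's (1996) inequality for the supremum over unit vectors $z$.

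The next lemma controls the likelihood near a zero of $f$, where the Fisher information can be infinite.

**Lemma A.1.** *Let $V\subset L_1(P)$ be a linear space of dimension at most $D$, and put*
$$Z=\sup_{u\in V,\ u\ge-1}n\{P_n\log(1+u)-Pu\}.$$
*Then $Z\ge0$ and $EZ^p\le C(p,D)$ for every $p\ge1$.*

*Proof.* Since $\log(1+u)\le2\log(1+u/2)$, we may restrict to $u\ge-1/2$ at the cost of a factor 2. On this set $Q(u)=P\{u-\log(1+u)\}$ is convex and comparable with $P\min(u^2,|u|)$.

For $x\ge1$ let $\mathcal U$ be the compact set on which $nQ(u)\le x$. Choose a basis $u_l\in\mathcal U$ of its span with maximal absolute determinant. By Cramer's rule, each $u\in\mathcal U$ is $\sum z_lu_l$ with $|z_l|\le1$. The envelope $U=\sum|u_l|$ satisfies $nP\min(U^2,U)\le Cx$.

Let $X=\sup_{\mathcal U}n|(P_n-P)\log(1+u)|$. By symmetrization and contraction, the set $\{U\le\sqrt x\}$ contributes to $EX$ at most
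$$C\sum_l\big(nPu_l^21_{\{U\le\sqrt x\}}\big)^{1/2}\le Cx^{3/4}.$$
On its complement $|\log(1+u)|\le2\sqrt U\le2Ux^{-1/4}$, which gives the same bound.

For $p\ge2$ we also have $nP\log^p(1+U)\le Cx$. The Hoffmann-Jørgensen inequality (van der Vaart and Wellner, 1996, Section A.1) now gives $EX^p\le Cx^{3p/4}$.

If $X<x$, the criterion is below $x$ on $\mathcal U$ and negative where $nQ=x$. It is concave and vanishes at $0$, so it is negative outside $\mathcal U$. Thus $\Pr(Z>2x)\le Cx^{-p/4}$ for every $p\ge2$. ∎

### A.2 Proof of Theorem 3.1

We may assume $f\in L_2$. Put $N=\lceil(\log n)^{9/8}\rceil$ and $\delta=(\log n)^{-5/4}$. For $0<j<N$, let $I_j=[j/N-\delta,j/N+\delta]$. These intervals are disjoint, and $\sum_jP(I_j)\le\|f\|_2\sqrt{2N\delta}\to0$.

Let $m>\bar m$, $g=\hat f_m=\sum c_ib_{mi}$ and $g_j=\sum_{i\le mj/N}c_ib_{mi}$. By (2.5) with $u=0$, we have $(P_n-G)(g_j/g)=0$. The ratio $g_j/g$ is nonincreasing, since the binomial family has monotone likelihood ratio.

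Let $\Phi_j$ equal $g_j/g$ on $I_j$, one to its left and zero to its right. Hoeffding's inequality gives
$$|\Phi_j-g_j/g|\le(m+1)e^{-2m\delta^2}/g\le1/(ng).$$
By (2.4), $|(P_n-G)\Phi_j|\le2/n$.

Integration by parts shows that $(P_n-G)\Phi_j$ is an average of $\hat F_E-G$ over $I_j$. Therefore
$$|(\hat F_E-G)(j/N)|\le2/n+O_j+\sqrt{2\delta}\,\|(g-f)1_{I_j}\|_2,$$
where $O_j$ is the oscillation of $\hat F_E-F$ on $I_j$. The maximal inequality for subintervals of $I_j$ gives $EO_j^2\le CP(I_j)/n$, so $\sum O_j^2=o_P(1/n)$.

For the cells $J_j=((j-1)/N,j/N]$, the triangle and Cauchy–Schwarz inequalities now yield
$$\Big[\sum_{j=1}^N\{(P_n-P)J_j\}^2\Big]^{1/2}\le o_P(n^{-1/2})+\big(N^{-1/2}+2\sqrt{2\delta}\big)\|g-f\|_2.$$
The $o_P$ term does not depend on $m$.

Put $p^*=\max_jP(J_j)$, which tends to zero. By (F4) with $v_j=1_{J_j}/\sqrt{p^*}$, the left side is $\{1+o_P(1)\}n^{-1/2}$. Since $N\delta\to0$, the theorem follows. ∎

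### A.3 Proof of Theorem 4.1(i) When $\gamma(f)=\infty$

Call $m$ *good* if $n\|\hat f_m-f\|_2^2\le B\log n$. Suppose that the probability that a good degree exists stays bounded away from zero. We show that $f$ is analytic on $[0,1]$ and positive on $(0,1)$.

*Step 1: preliminary smoothness.* Let $d(m)$ be the $L_2$ distance from $f$ to $\mathscr D_m$, which is nonincreasing. Theorem 3.1 gives $d(\bar m)^2\le B\log n/n$ for all large $n$. Hence $d(m)\le\exp(-cm^{1/4})$ for large $m$. The Legendre series of $f$ therefore converges uniformly, and $f$ is continuous.

*Step 2: choice of sample sizes.* Put $s(m)=-\log d(m)$. We claim that $\liminf s(m)/m>0$. Suppose not. Taking successive minima of $s(2^j)/2^j$, we find a sequence $M\to\infty$ with
$$s(2M)/M\to0,\qquad s(M)\ge s(2M)/2.$$
Put $n=\lceil e^{3s(2M)}\rceil$. Along this sequence,
$$M/\log n\to\infty,\qquad d(2M)\ge n^{-1/3},\qquad d(M)\le2n^{-1/6}.$$
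With probability tending to one, $\|\hat F_E-F\|_\infty\le n^{-1/2}\log n$ and every good degree satisfies $2M<m\le\bar m$.

On this event let $m$ be good and $g=\hat f_m$. Then $\|\hat F_E-G\|_\infty\le\mathcal Ln^{-1/2}$. Applying (F1) to $g-S_{\bar m}f$ gives $\|g-f\|_\infty\to0$. Fix $g_1\in\mathscr D_M$ with $\|g_1-f\|_2=d(M)$.

*Step 3: a local perturbation of $g$.* Since $f$ may vanish elsewhere, we perturb $g$ only where $f$ is positive. Choose $t_0$ and $\delta>0$ such that, with $I_k=[t_0-k\delta,t_0+k\delta]$, we have $I_5\subset(0,1)$ and $f\ge\delta$ on $I_5$.

Let $l=\lceil\delta^{-2}\log n\rceil$. Let $\psi$ and $\chi$ be the Bernstein polynomials of degree $l$ of the indicators of $I_1$ and $I_3$. They take values in $[0,1]$, and Hoeffding's inequality gives
$$\psi\le n^{-2}\ \text{off }I_2,\qquad1-\chi\le2n^{-2}\ \text{on }I_2,\qquad\chi\le n^{-2}\ \text{off }I_4.\tag{A.1}$$
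Define a linear map on $\mathcal P_m$ by
$$\Gamma\Big(\sum c_ib_{mi}\Big)=\sum\chi(i/m)\,c_ib_{mi}.$$

Fix a large constant $N$, and let $J=\lceil N\log n\rceil$. By (2.2) and (2.3),
$$\omega:=\max_{j\le J}|\phi_j|_{M-l}\le\mathcal Le^{CJ^2/M}=n^{o(1)}.$$
For $j\le J$ we have $1\pm\psi\phi_j/\omega=(1-\psi)+\psi(1\pm\phi_j/\omega)\in\mathscr C_M$. Consequently
$$(g-\Gamma g)+\Gamma\{g_1(1\pm\psi\phi_j/\omega)\}\in\mathscr C_m.$$
With $u=\Gamma(g_1-g)$ and $v=\Gamma(g_1\psi\phi_j)$, inequality (2.5) gives
$$|(P_n-G)(v/g)|\le\omega\,|(P_n-G)(u/g)|.\tag{A.2}$$

*Step 4: both $u$ and $v-g\psi\phi_j$ are $\mathcal O(n^{-1/15})$ on $[0,1]$ and $\mathcal O(n^{-1})$ off $I_5$.*

Let $z=g_1-g$ and $k=\lceil(m\log n/6)^{1/2}\rceil$. The coefficient vector of $z-S_{k+l}z$ is orthogonal to all polynomials in $i$ of degree at most $k+l$. After multiplication by $\chi(i/m)$, it is orthogonal to those of degree at most $k$. So $S_k\Gamma z=S_k\Gamma S_{k+l}z$, and (2.2) gives
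$$\|u\|_2\le\mathcal L\big(e^{\mu_{m,k+l}/2}\|z\|_2+e^{-\mu_{mk}/2}\big)\le n^{-1/12+o(1)}.$$
Here we used $l=o(k)$ and $k=o(m)$, which make both $\mu_{mk}$ and $\mu_{m,k+l}$ asymptotic to $\frac16\log n$. The uniform bound on $u$ follows from (F1). Off $I_5$,
$$|u|\le(m+1)\sum_i\chi(i/m)b_{mi}\le(m+1)\big(n^{-2}+e^{-2m\delta^2}\big).$$

Next let $c_i\ge0$ be the coefficients of degree $m$ of $g_1\psi$. Since $b_{mi}(i/m)\ge1/(m+1)$, we have $c_i\le(m+1)^2\psi(i/m)$. The coefficients of $g_1\psi\phi_j$ are at most $\omega c_i$ in absolute value, because $g_1\psi(\omega\pm\phi_j)\in\mathscr C_m$. By (A.1), $(1-\chi)\psi\le2n^{-2}$, so
$$\|v-g_1\psi\phi_j\|_\infty\le n^{-2+o(1)}.$$
Finally, $(g_1-g)\psi\phi_j$ is at most $\mathcal Ln^{-1/6}$ in absolute value on $[0,1]$, and at most $\mathcal Ln^{-2}$ off $I_2$. This completes Step 4.

*Step 5: the contradiction.* On $I_5$ we have $g\ge\delta/2$ and use (F3). Off $I_5$ we use (2.4). Step 4 and (A.2) then give
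$$\max_{j\le J}|(P_n-G)(\psi\phi_j)|\le n^{-1/2-1/20}.$$
Bessel's inequality for $\psi(g-f)$ yields
$$\sqrt n\,\|g-f\|_2\ge T-o(1),\qquad T^2=n\sum_{j\le J}\{(P_n-P)(\psi\phi_j)\}^2.$$
The variable $T$ does not depend on $m$. Since $\psi\ge1/2$ on $I_{1/2}$, (F2) gives
$$ET^2\ge\int f\psi^2\sum_{j\le J}\phi_j^2-\|f\|_2^2\ge cJ,$$
with $c$ independent of $N$. Choose $N>2B/c$. By (F4), the probability that a good degree exists tends to zero along our sequence. This contradiction proves the claim of Step 2.

*Step 6: analyticity and positivity.* We now have $d(m)\le e^{-cm}$ for large $m$. By (F1), $f$ is analytic on $[0,1]$, and there are $g_m\in\mathscr D_m$ with $\|g_m-f\|_\infty\le e^{-cm}$.

Suppose that $f(t)=0$ for some $t\in(0,1)$. Since $b_{mi}(t+1/m)\le e^{1/t}b_{mi}(t)$ for all $i$, we have $g_m(t+1/m)\le e^{1/t}g_m(t)$. Therefore $f(t+1/m)=\mathcal O(e^{-cm})$. The zero has infinite order, which is impossible for an analytic density. ∎

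### A.4 The Likelihood at an Analytic Density

Throughout this section $f=wh\in\mathscr A$, $a=a_0+a_1$, and all bounds are uniform over $\mathscr A$.

**Lemma A.2.** *Let $k\le m-a$.*

*(i) For $q\in\mathcal P_k$, $|q|_{m-a}\le(m+1)^Ce^{\mu_{mk}/2}\|q\|_2$.*

*(ii) Fix $\tau'<\tau$. If $k$ is large enough and $\mu_{mk}\le2\tau'k$, then all coefficients of degree $m-a$ of $S_kh$ are at least $1/(2R)$.*

*Proof.* Part (i) follows from (2.2) and $\lambda_{m-1,k}/\lambda_{mk}\ge1/m$.

For (ii), put $m'=m-a$ and $h_j=\int h\phi_j$, so that $|h_j|\le Ce^{-\tau j}$. We have $\int h\beta_{m'i}\ge1/R$. By (2.1), the $i$th coefficient of $S_kh$ differs from this integral by at most
$$\sum_{j\le k}|h_j|\,|\phi_j|_{m'}(1-\lambda_{m'j})+\sum_{j>k}|h_j|\sqrt{2j+1}.$$
For $j\le\sqrt m$ we have $|\phi_j|_{m'}\le C\sqrt{2j+1}$ and $1-\lambda_{m'j}\le Cj^2/m$. For $\sqrt m<j\le k$, (2.3) gives $\mu_{mj}\le2\tau'j$, so by (i) the $j$th term is at most $Cm^Ce^{-(\tau-\tau')j}$. Since $m\ge k$, both sums tend to zero as $k\to\infty$. ∎

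*A weighted norm.* Put $\bar f=wS_{\bar m-a}h\in\mathcal P_{\bar m}$. Then $|\bar f/f-1|\le n^{-10}$. Let
$$\eta=n^{-1/(20a+20)},\qquad I=[\eta,1-\eta],\qquad\|e\|^2=\int_Ie^2/f.$$
On $I$ we have $f\ge cn^{-1/20}$.

Any $e\in\mathcal P_{\bar m}$ can be written $e=e_0+wq$ with $\deg e_0<a$. By (F1) and the remainder formula for Hermite interpolation,
$$\|e\|_2\le C\|e\|,\qquad\|q\|_\infty\le\|e^{(a)}\|_\infty\le\mathcal L\|e\|_2,\qquad\|wq\|\le C\|q\|_\infty.\tag{A.3}$$

*The noise.* Put $\xi(e)=(P_n-P)(1_Ie/f)$. For a subspace $V\subset\mathcal P_{\bar m}$, let $\xi_V\in V$ represent $\xi$ on $V$ in the inner product of $\|\cdot\|$. For $a\le k\le\bar m$, let $W_k=\mathcal P_k+\mathbb R\bar f$. For every $\epsilon>0$ we claim that
$$\dim V-1\le nE\|\xi_V\|^2\le\dim V,\qquad\big|nE\|\xi_{W_k}\|_2^2-A(f)k\big|\le\epsilon k+C_\epsilon.\tag{A.4}$$

To see this, take a basis $e_j$ of $V$ that is orthonormal for $\|\cdot\|$ and orthogonal in $L_2$. Then $n\operatorname{Var}\xi(e_j)=1-(\int_Ie_j)^2$ and $\sum_j(\int_Ie_j)^2\le1$. This proves the first assertion. It also gives $nE\|\xi_V\|_2^2=\sum_j\|e_j\|_2^2+\mathcal O(1)$.

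By (A.3), this trace changes by $\mathcal O(1)$ when $W_k$ is replaced by its subspace $w\mathcal P_{k-a}$. On that subspace $\|e\|^2\sim\int_0^1e^2/f$ uniformly. For the latter norm the trace is
$$\int f\sum_{j\le k-a}p_j^2\,d\nu\sim A(f)k,\qquad d\nu=(w^2/f)\,dt,\tag{A.5}$$
by (F2). The convergence is uniform over $\mathscr A$, because the functions $h$ form a relatively compact subset of $C[0,1]$ and $\sum_jp_j(t)^2$ decreases when $\nu$ increases. This proves (A.4).

The same basis shows that (F4) applies to both $\sqrt n\|\xi_V\|$ and $\sqrt n\|\xi_V\|_2$.

*The end intervals.* Write
$$\Lambda(g)=\sum_j\log(g/\bar f)(x_j)-n\int(g-\bar f)=\Lambda_I(g)+\Lambda_{I^c}(g),$$
where the sum and the integral are both split between $I$ and $I^c$. The estimate $\hat f_m$ maximizes $\Lambda$ over $\mathscr C_m$.

Expand $g\in\mathscr D_{\bar m}$ in degree $\bar m$. The terms with $D\le i\le\bar m-D$ sum to at most $(\bar m+1)\{\bar m\min(t,1-t)\}^D$. For a large fixed $D$, this is at most $n^{-2}f$ on $I^c$. Replacing these terms by $n^{-2}f$ lowers $\Lambda_{I^c}$ by at most $1/n$. It also puts $(g/f-1)1_{I^c}$ in a nonrandom space of dimension at most $2D+1$. By Lemma A.1,
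$$\sup_{g\in\mathscr D_{\bar m}}\Lambda_{I^c}(g)\le Z+1,\qquad EZ^p\le C_p\ \text{ for all }p.\tag{A.6}$$

Let $\Omega_n$ be the event on which
$$\|\hat F_E-F\|_\infty\le\frac{\log n}{\sqrt n},\qquad\sup_{I^c}|\hat F_E-F|\le\frac{\sqrt\eta\log n}{\sqrt n},\qquad\|\xi_{\mathcal P_{\bar m}}\|\le\frac{\log^3n}{\sqrt n},\qquad Z\le n^{1/10}.$$
Talagrand's inequality and (A.6) give $\Pr(\Omega_n^c)=\mathcal O(n^{-3})$. Since $\|\hat f_m-f\|_2^2\le\mathcal L$ for $m\le\bar m$, the complement of $\Omega_n$ is negligible in all risks below.

For $K=K_n(m)$, put
$$K^+=\min\big\{\bar m,\ \lceil(K+1)(1+r/\log n)\rceil+a\big\}.$$

**Lemma A.3.** *The following hold on $\Omega_n$.*

*(i) Let $m\le\bar m$, $g\in\mathscr D_m$ and $W=W_{K^+}$. If $\Lambda(g)\ge-n^{1/10}$, then*
$$2\Lambda(g)\le n\|\xi_W\|^2-n\|g-\bar f-\xi_W\|^2+2Z+3.$$

*(ii) Let $m$ be admissible and $V=w\mathcal P_{K-r}$. Then $2\Lambda(\hat f_m)\ge n\|\xi_V\|^2-1$.*

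*Proof.* Let $e\in\mathcal P_{\bar m}$ with $\|e\|\le n^{-2/5}$, and put $u=1_Ie/\bar f$. Then $\|u\|_\infty\le\mathcal Ln^{-7/20}$. Hence $n\|u\|_\infty^3\to0$, and $n|(P_n-P)u^2|\to0$ by (F3). Taylor's formula gives, uniformly in such $e$,
$$\Lambda_I(\bar f+e)=n\xi(e)-\tfrac n2\|e\|^2+o(1).\tag{A.7}$$

(i) On the sphere $\|e\|=n^{-2/5}$, the right side of (A.7) is below $-n^{1/5}/3$. By concavity, $\Lambda_I$ is also below this value outside the sphere. In view of (A.6), $e=g-\bar f$ lies inside.

If $K^+<m$, then $\mu_{m,K+1}>\log n$, and (2.3) gives $\mu_{mK^+}\ge\log n+r$. If $K^+\ge m$, then $e\in W$. In both cases (2.2) and (A.3) show that the component $e^\perp$ of $e$ orthogonal to $W$ satisfies
$$\|e^\perp\|\le\mathcal Ln^{-1/2}e^{-r/2}.$$
Thus $n\xi(e^\perp)=o(1)$. Now combine (A.6) and (A.7) with the identity
$$2\xi(e)-\|e\|^2=\|\xi_W\|^2-\|e-\xi_W\|^2+2\xi(e^\perp).$$

(ii) Put $k=K-r$. Since $K$ and $m$ both have order $\log n$, (2.3) gives
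$$k\le m-a,\qquad\mu_{mk}\le\frac kK\log n\le\min\Big\{\frac{2\tau k}{1+\epsilon},\ \log n-cr\Big\}.\tag{A.8}$$
By (A.3), $\xi_V=wq$ with $\|q\|_\infty\le\mathcal Ln^{-1/2}$. Lemma A.2(i) gives $|q|_{m-a}\le\mathcal Le^{-cr}\to0$. Lemma A.2(ii) then shows that $g=wS_kh+\xi_V$ belongs to $\mathscr C_m$.

Admissibility gives $\|S_kh-h\|_\infty\le n^{-1/2-c}$. So (A.7) yields $2\Lambda_I(g)=n\|\xi_V\|^2+o(1)$.

On $I^c$, the rational function $g/\bar f-1$ is bounded by $\mathcal Ln^{-1/2}$. Taylor's formula and (F3) give $|\Lambda_{I^c}(g)|\le\mathcal L\sqrt\eta\to0$. Finally, $\Lambda(\hat f_m)\ge\Lambda(g)$. ∎

**Lemma A.4.** *Fix $\tau'<\tau$ and $c_0>0$. Suppose that $\Omega_n$ holds, that $m\le\bar m$, and that $g=\hat f_m$ satisfies $\|g-f\|_2\le n^{-1/2}\log^4n$. If*
$$r\le k\le m-a,\qquad\mu_{mk}\le\min\{2\tau'k,\ \log n-c_0r\},$$
*then $\max_{j\le k-r}\sqrt n\,|(P_n-G)\phi_j|\le e^{-cr}$.*

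*Proof.* Write $g=g_0+w\tilde g$, where $g_0$ collects the terms with $i<a_0$ or $i>m-a_1$, and $\tilde g\in\mathscr C_{m-a}$.

The coefficients of $g_0$ are bounded linear combinations of the derivatives of $g$ of order less than $a_0$ at 0 and less than $a_1$ at 1. These derivatives vanish for $\bar f$. So (F1) gives $\|g_0\|_\infty\le\mathcal Ln^{-1/2}$, and (A.3) gives $\|\tilde g-h\|_\infty\le\mathcal Ln^{-1/2}$. In particular, $w/g\le1/\tilde g\le2R$.

Let $q=\phi_jS_rh\in\mathcal P_k$. By Lemma A.2, $g_0+w(S_kh\pm q/\omega)\in\mathscr C_m$ for some $\omega\le\mathcal Le^{\mu_{mk}/2}$. Apply (2.5) with $u=w(S_kh-\tilde g)$, and then (F3). This gives
$$\sqrt n\,|(P_n-G)(wq/g)|\le\mathcal Le^{\mu_{mk}/2}\big(e^{-\tau k}+n^{-1/2}\big)\le e^{-cr}.$$

It remains to treat the rational function
$$\frac{wq}g-\phi_j=\phi_j\,\frac{w(S_rh-h)+f-g}{g}.$$
On $I$ it is bounded by $e^{-cr}$. On $I^c$ it is bounded by $\mathcal L$, and there $|\hat F_E-G|\le\mathcal L\sqrt{\eta/n}$. Applying (F3) to the three intervals finishes the proof. ∎

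### A.5 Proofs of Theorem 4.2 and the Rest of Theorem 4.1

*Theorem 4.2(i).* Fix a small $\epsilon>0$. Let $m^*$ be the least degree with $K^*=K_n(m^*)\ge(1+\epsilon)\log n/(2\tau)$. It is admissible by (2.3), and $K^*$ exceeds this bound by at most one. Let $V=w\mathcal P_{K^*-r}$.

Let $\hat K$ and $\hat W$ be the values of $K$ and $W$ at $\hat m$, and put
$$\Delta=n\|\hat f_{\hat m}-\bar f-\xi_{\hat W}\|^2.$$
On $\Omega_n$, (3.1) and Lemma A.3(ii) give $\Lambda(\hat f_{\hat m})\ge-C\log n$. So Lemma A.3(i) applies, and (3.1) yields
$$\Delta+2\hat K^{3/4}\le\big(n\|\xi_{\hat W}\|^2-\hat K\big)-\big(n\|\xi_V\|^2-K^*\big)+2K^{*3/4}+2Z+4.\tag{A.9}$$

By (F4) and a union bound, there is a variable $Y$ with bounded moments of all orders and the following property. For every $k$, both $\sqrt n\|\xi_{W_k}\|$ and $\sqrt n\|\xi_{W_k}\|_2$ are within $Y(k+1)^{1/8}$ of their root mean squares.

Since $\hat K\le C\log^{5/2}n$, we have $\hat K^+\le\hat K+o(1)\hat K^{3/4}+C$. Therefore (A.4) and Young's inequality give
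$$\begin{aligned}n\|\xi_{\hat W}\|^2&\le\hat K+\epsilon\hat K^{3/4}+C_\epsilon(1+Y^6),\\ n\|\xi_{\hat W}\|_2^2&\le\{A(f)+2\epsilon\}\hat K+C_\epsilon(1+Y^6).\end{aligned}\tag{A.10}$$

By (F4) and (A.4), the second bracket in (A.9) has second moment $\mathcal O(\log n)$. Thus, on $\Omega_n$,
$$\Delta+(2-\epsilon)\hat K^{3/4}\le2K^{*3/4}+X,\qquad EX^2=\mathcal O(\log n).$$
It follows that $E\Delta1_{\Omega_n}=o(\log n)$ and $E\hat K1_{\Omega_n}\le(1+\epsilon)K^*$. By (A.3) and (A.10),
$$n\,\mathrm{MISE}(\hat f_{\hat m})\le\{A(f)+2\epsilon\}(1+\epsilon)K^*+o(\log n).$$
Letting $\epsilon\to0$ proves the assertion.

*Theorem 4.2(ii).* Let $k=\lfloor(1-\epsilon)\log n/(2\tau)\rfloor$. Choose a basis $e_1,\ldots,e_k$ of $\{e\in w\mathcal P_k:\int e=0\}$ that is orthonormal in $L_2(dt/f)$ and orthogonal in $L_2(dt)$. As in (A.5), $\sum\|e_j\|_2^2\sim A(f)k$.

Consider $f_\theta=f+\sum\theta_je_j$ with $|\theta_j|\le n^{-1/2}\log n$. By (A.3) and (F1),
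$$\sup_{E_\tau}|(f_\theta-f)/w|\le\mathcal Le^{\tau k}n^{-1/2}\to0.$$
So $f_\theta$ lies in the stated neighborhood, and the Fisher information for each $\theta_j$ is $n\{1+o(1)\}$ uniformly.

Give the $\theta_j$ independent cosine-squared priors, each with information $\mathcal O(n/\log^2n)$. By the van Trees inequality (Gill and Levit, 1995), the Bayes risk of each coordinate is at least $\{1-o(1)\}/n$. By Bessel's inequality, the Bayes risk for the density is at least $\{1-o(1)\}A(f)k/n$. Let $\epsilon\to0$.

*Theorem 4.1(i) when $0<\gamma(f)<\infty$.* Write $\tau_0=\tau(f)$ and fix a small $\epsilon>0$. By (F1), there are infinitely many $l$ with $\|f-S_lf\|_2\ge e^{-(1+\epsilon)\tau_0l}$. For these $l$, put
$$n=\lceil e^{2(1+2\epsilon)\tau_0l}\rceil,\qquad k=\lfloor(1-3\epsilon)l\rfloor.$$
By Theorem 3.1, only good degrees $m\le\bar m$ need be considered. For such a degree,
$$\|\hat f_m-S_l\hat f_m\|_2\ge\tfrac12e^{-(1+\epsilon)\tau_0l}.$$
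So $m>l$, and (2.2) gives $\mu_{ml}\le2(1+\epsilon)\tau_0l+\mathcal O(\log\log n)$. By the monotonicity of (2.3), $\mu_{mk}\le2(1-2\epsilon)\tau_0k$.

Lemma A.4 now applies with $\tau=(1-\epsilon)\tau_0$ and $\tau'=(1-2\epsilon)\tau_0$. Bessel's inequality, (F2) and (F4) give, simultaneously for all these degrees,
$$\sqrt n\,\|\hat f_m-f\|_2\ge\Big[n\sum_{j\le k-r}\{(P_n-P)\phi_j\}^2\Big]^{1/2}-o(1)=\big[\{A(f)+o_P(1)\}k\big]^{1/2}.$$
For small $\epsilon$, the limit of $A(f)k/\log n$ exceeds $B$. So along this sequence, the probability that a good degree exists tends to zero. The case $\gamma(f)=0$ is trivial.

*Theorem 4.1(ii).* The lower bound follows from (i). When $\gamma(f)<\infty$, the upper bound follows from Theorem 4.2(i) by letting $\tau\uparrow\tau(f)$.

*Theorem 4.1(iii).* If $f\in\mathscr D_{m_0}$, then $f$ lies in some class $\mathscr A$, $\bar f=f$ and $\Lambda(\hat f_{m_0})\ge0$. Derive (A.9) with $m_0$ in place of $m^*$, using this inequality in place of Lemma A.3(ii). On $\Omega_n$ we obtain
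$$\Delta+\hat K^{3/4}\le C(1+Y^6+Z).$$
The assertion follows from (A.3) and (A.10). ∎

### A.6 Proof of Theorem 4.3

Let $V$ and $W$ be as in Lemma A.3. Then $V\subset W$, and both have dimension $K+\mathcal O(r)$. The two parts of the lemma give, on $\Omega_n$,
$$n\|\hat f_m-\bar f-\xi_W\|^2\le n\|\xi_W\|^2-n\|\xi_V\|^2+2Z+4.\tag{A.11}$$
The right side is nonnegative and has mean $\mathcal O(r)$. Together with (A.3) and (A.4), this gives the MISE in (i). The statement about $\ell(m)$ follows from Lemma A.3 and (F4).

Put $\theta_j=\int(\hat f_m-f)\phi_j$, $\zeta_j=(P_n-P)\phi_j$ and $J=K-2r$. The event $\Omega_n'=\Omega_n\cap\{Z\le\log n\}$ fails with probability smaller than any power of $1/\log n$. On it, (A.8) and (A.11) allow us to apply Lemma A.4, so that
$$\max_{j\le J}\sqrt n\,|\theta_j-\zeta_j|\le e^{-cr}.\tag{A.12}$$

By (A.3), $\sqrt n\int\xi_W\phi_j$ has bounded variance. Hence (A.11), (2.2) and (F1) give
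$$E\sum_{J<j\le K^+}n\theta_j^2=\mathcal O(r),\qquad\sqrt n\sum_{j>K^+}|\theta_j|\le e^{-cr}.\tag{A.13}$$
In particular, $\sqrt n\sum_{j>J}|\theta_j|=\mathcal O_P(r)=o_P(\sqrt K)$.

(ii) Let $\mathcal K(t,x)=\sum_{j\le J}\phi_j(t)\phi_j(x)$. For fixed $t\in(0,1)$, the values $\phi_j(t)$ are bounded and $\mathcal K(t,t)\sim J/\{\pi\sqrt{t(1-t)}\}$ (Szegő, 1975, Theorem 8.21.2). Therefore
$$\hat f_m(t)-f(t)=(P_n-P)\mathcal K(t,\cdot)+o_P\big(\sqrt{K/n}\big).$$
The Christoffel–Darboux formula gives $\int(t-x)^2\mathcal K(t,x)^2dx=\mathcal O(1)$. Hence $\operatorname{Var}\mathcal K(t,x_1)\sim f(t)\mathcal K(t,t)$. Since $|\mathcal K|\le\mathcal L$, Lindeberg's theorem applies.

(iii) The Legendre coefficients $\psi_j$ of a function of bounded variation are $\mathcal O(j^{-1/2})$. We have
$$\int\psi\hat f_m-P_n\psi=\sum_{j\le J}\psi_j(\theta_j-\zeta_j)+\sum_{j>J}\psi_j\theta_j-(P_n-P)(\psi-S_J\psi).$$
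The three terms are $o_P(n^{-1/2})$ by (A.12), (A.13) and $\|\psi-S_J\psi\|_2\to0$, respectively.

(iv) The functions $\phi_j'/\sqrt{j(j+1)}$, $j\ge1$, form an orthonormal basis for the weight $t(1-t)$. Parseval's identity and integration by parts give
$$n\{\mathcal R(\hat F_E)-\mathcal R(\hat F_B)\}=\sum_{j\ge1}\frac{nE\zeta_j^2-nE\theta_j^2}{j(j+1)}.$$

The terms with $j\le J$ sum to $o(1/K)$. On $\Omega_n'$ this follows from (A.12). Off $\Omega_n'$ it follows from the Cauchy–Schwarz inequality, since $E(n\theta_j^2)^2\le\mathcal L$ by (A.11) and $E(n\zeta_j^2)^2\le\mathcal L$.

By (A.13), the $\theta_j$ with $j>J$ contribute $\mathcal O(r/K^2)=o(1/K)$. Finally, $nE\zeta_j^2\to A(f)$ as $j\to\infty$ by (F2). So the $\zeta_j$ with $j>J$ contribute $\{A(f)+o(1)\}/K$, which proves (iv). ∎
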